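# Lower Bounds for Structured Prediction: The Optimal Dependence on the Factor Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin bounds of Cortes, Kuznetsov, Mohri and Yang show that one can learn a linear structured predictor whose error is at most the best truncated margin loss plus a term that grows with the factor graph. We determine how far this term can be reduced by any learning algorithm. For algorithms that return a linear predictor, the optimal rate is the geometric mean of the best known bound and the rate of binary classification, capped at $m^{-1/3}$. In particular, when feature norms add in quadrature over $|F|$ factors, the known dependence $|F|$ can be improved to $|F|^{3/4}$. No smaller exponent is possible, even for a chain with six labels and the Hamming loss. For voted ensembles with $c$ possible outputs, the known factor $(\log c)^{1/2}$ can be improved to $(\log c)^{1/4}$ and no further. Finally, an algorithm that may return a non-linear predictor can avoid the additional cost of structure altogether, up to logarithms of the sample size.

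## 1 Introduction

In tasks such as tagging, parsing and segmentation, a predictor must assign many interdependent labels at once. The standard approach scores each joint assignment by a linear function that decomposes over a factor graph, and returns the best-scoring assignment. Since there are exponentially many assignments, a basic question is how the number of examples needed for learning grows with the graph.

Early guarantees were given by Collins (2001), Taskar et al. (2003) and McAllester (2007). Cortes et al. (2016) proved margin bounds for arbitrary factor graphs and bounded losses, and extended them to voted ensembles. Their margin loss is *truncated*: no example contributes more than the largest possible loss. Without truncation, a small fraction of mislabeled examples can dominate the bound. Mustafa et al. (2021) reduced the dependence on the number of labels per factor to a logarithm, while the dependence on the number of factors remained linear. They also gave guarantees independent of the graph for regularized risk minimization and stochastic gradient descent. As they note, these require convexity, which truncation destroys.

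Existing lower bounds address different questions. Bello et al. (2019) bound the minimax risk in terms of a combinatorial dimension of the factors. Daniely and Shalev-Shwartz (2014) show that some multi-class families can only be learned improperly. They also show that, on separable large-margin problems, empirical risk minimization can pay for the number of classes while a better linear algorithm does not. Feldman (2016) proves a similar failure of empirical risk minimization for convex losses. These results leave open whether a well-chosen algorithm could compete with the truncated margin loss at no cost from the graph.

This paper shows that an algorithm returning a linear predictor cannot, and identifies the cost. The table gives the dependence on the structure for large samples, omitting logarithms of $m$ and subpolynomial factors.

| | Norm-2 hypotheses on a chain, feature norms adding in quadrature | Ensembles with $c$ outputs |
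|---|---|---|
| Best previous guarantee | $\lvert F\rvert$ | $(\log c)^{1/2}$ |
| Optimal with a linear predictor (Theorems 1–3) | $\lvert F\rvert^{3/4}$ | $(\log c)^{1/4}$ |
| Achievable with any predictor (Theorem 4) | $\lvert F\rvert^{1/2}$ | $1$ |

Section 2 describes the setting. Section 3 gives the lower bound for chains, and Section 4 the lower bound for voted ensembles and high-order factors. Section 5 presents the matching algorithms. All proofs are in Appendix A.

## 2 Preliminaries

**Loss functions.** The output space $\mathcal Y$ has $c<\infty$ elements, and the loss $\mathsf L\colon\mathcal Y\times\mathcal Y\to[0,1]$ vanishes exactly on the diagonal. Our upper bounds hold for every such loss. Our lower bounds use $\mathcal Y=\Delta^l$ with $|\Delta|=6$, and the normalized Hamming loss.

**Scoring functions and factor graphs.** The feature map $\Psi(x,y)=\sum_{f\in F}\Psi_f(x,y_f)\in\mathbb R^N$ decomposes over a set $F$ of factors, each with at most $d$ configurations. In a *chain*, the factors are the $l-1$ pairs of adjacent positions. A vector $\mathbf w$ predicts $\mathsf h_{\mathbf w}(x)=\operatorname{argmax}_y\mathbf w\cdot\Psi(x,y)$, with ties broken by any fixed order on $\mathcal Y$.

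For $p\in\{1,2\}$, the hypothesis set is $W=\{\mathbf w:\|\mathbf w\|_p\le\Lambda\}$. Let $r$ and $r_F$ be upper bounds on the dual norms of the vectors $\Psi(x,y)$ and $\Psi_f(x,y_f)$, respectively. We may assume $r\le|F|r_F$.

**Learning scenario.** Fix a margin $\rho>0$. For an example $z=(x,y)$, define
$$
\ell_{\mathbf w}(z)=\max_{y'\in\mathcal Y}\Big[\mathsf L(y',y)+\tfrac1\rho\,\mathbf w\cdot\big(\Psi(x,y')-\Psi(x,y)\big)\Big],\qquad g_{\mathbf w}=\min(1,\ell_{\mathbf w}).
$$
Then $R_\rho(\mathbf w)=\mathbb E_{\mathcal D}[g_{\mathbf w}]$ is the additive margin loss of Cortes et al. It is an upper bound on the error $R(\mathsf h_{\mathbf w})=\mathbb E_{\mathcal D}[\mathsf L(\mathsf h_{\mathbf w}(x),y)]$.

An algorithm, possibly randomized, maps an i.i.d. sample from $\mathcal D$ to a predictor $\widehat{\mathsf h}$. Its *excess error* is
$$
\sup_{\mathcal D}\Big(\mathbb E\big[R(\widehat{\mathsf h})\big]-\min_{\mathbf w\in W}R_\rho(\mathbf w)\Big).
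$$
The algorithm is *proper* if it always returns $\mathsf h_{\mathbf w}$ for some $\mathbf w\in\mathbb R^N$, of any norm.

**Complexity parameters.** Let
$$
B=\frac{\Lambda r}{\rho},\qquad A=\begin{cases}B&\text{if }p=2,\\ B\sqrt{2\log(2N)}&\text{if }p=1,\end{cases}\qquad \kappa=\frac{|F|\,r_F}{r}.
$$
The familiar margin bound for binary classification has order $A/\sqrt m$. We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants, with a subscript when the constant depends on a parameter.

## 3 Lower bounds for structured prediction

### 3.1 Chains

For $p=2$, Theorems 1 and 2 of Cortes et al. show that minimizing the empirical margin loss gives excess error $O(B\kappa\sqrt{d/m})$. Mustafa et al. improve this to $B\kappa/\sqrt m$, up to logarithms. Thus $\kappa$ is the price that these bounds charge for structure. Our first result shows that every proper algorithm must pay its square root.

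**Theorem 1.** *Let $p=2$. For every $\epsilon\in(0,1)$ there is $\kappa_0$ such that the following holds whenever $B\ge4$ and*
$$
\kappa_0\le\kappa\le\min\big\{\sqrt l,\ (m/B^2)^{1/3}\big\}.
$$
*There is a feature map on a chain of length $l$, with parameters $B$ and $\kappa$, for which every proper algorithm using $m$ examples has excess error*
$$
\gtrsim_\epsilon\ \frac{B\,\kappa^{1/2-\epsilon}}{\sqrt m}.
$$

The idea is as follows. With a convex loss, a learner that hesitates among several hypotheses can average them. Truncation can penalize averaging. Take the candidate hypotheses to be codewords in $\{\pm1\}^n/\sqrt n$. Examples whose loss is within $1/\sqrt n$ of the maximum can reward each coordinate for being far from zero, without revealing its sign. This reward keeps the learner near a vertex of the cube, even when further examples of total probability $\nu\approx1/\sqrt n$ favor the center.

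At a vertex, these further examples behave like about $n$ unrelated binary problems. Learning them costs $\sqrt{\nu n/m}=n^{1/4}/\sqrt m$, while $\kappa\approx\sqrt n$. The use of a maximum of linear forms indexed by a code follows Feldman (2016). To compute this maximum on a chain, we use the local decoding of Reed–Muller codes (see Yekhanin, 2012).

### 3.2 Special cases and comparisons

**Markov networks.** Suppose that $r=\sqrt{|F|}\,r_F$, the scaling obtained when different factors have orthogonal features. The previous bounds are then of order $|F|\Lambda r_F/(\rho\sqrt m)$. For $m\ge B^2|F|^{3/2}$, Theorems 1 and 3 show that the optimal proper rate on chains is
$$
|F|^{3/4\pm o(1)}\,\frac{\Lambda r_F}{\rho\sqrt m},
$$
up to logarithms of $m$.

**Guarantees independent of the graph.** Taking $\kappa=(m/B^2)^{1/3}$ gives the lower bound $(B^2/m)^{1/3+o(1)}$. Hence the rate $B/\sqrt m$ available for the convex loss is unattainable for the truncated loss by any proper algorithm.

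## 4 Voted ensembles

Let $p=1$, $\Lambda=r=1$, and replace $W$ by the probability simplex. The hypotheses are then the ensembles of $N$ bounded base scoring functions. All our results for $p=1$ hold unchanged in this setting. The Voted Risk Minimization bound of Cortes et al. (their Theorem 3, with singleton families) has order $\rho^{-1}\sqrt{\log N\log(cm)/m}$. The next theorem limits any improvement of its dependence on $c$.

**Theorem 2.** *Let $B\ge4$, $l\ge128$, $c=6^l$ and $m\ge512A^2$. If $p=2$, let $A'=A$. If $p=1$, assume $N\ge4m$ and let $A'=A/\sqrt{\log m}$. There is a feature map with a single factor for which every proper algorithm using $m$ examples has excess error*
$$
\gtrsim\ \min\Big\{\frac{A'(\log c)^{1/4}}{\sqrt m},\ \Big(\frac{A'^2}{m}\Big)^{1/3}\Big\}.
$$

Cortes et al. state that their second contraction lemma removes the dependence on the alphabet size from their bounds. Viewing $\Delta^l$ as a single alphabet, Theorem 2 shows that this dependence cannot be removed entirely.

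## 5 Algorithms

Throughout this section, $A\ge1$ and $m\ge\max(2,A^2)$. The algorithms receive $2m$ examples, split into two halves. They establish statistical rates and are not computationally efficient.

### 5.1 An optimal proper algorithm

On the first $4^j$ examples, run an online subgradient method for the convex loss $\ell$, once for each of the $2^{4^j}$ choices of which updates to skip. Let $V_j\subset W$ be the set of averaged iterates obtained. On the second half $S$ of the sample, solve
$$
\min_{\mathbf v_0\in V_0,\ldots,\mathbf v_J\in V_J}\ \mathbb E_S\Big[g_{\mathbf v_J}+\sum_{j=0}^J\lambda_j\,\big|g_{\mathbf v_j}-g_{\mathbf v_{j-1}}\big|\Big],\tag{1}
$$
where $g_{\mathbf v_{-1}}=0$, and return $\mathbf v_J$. Define
$$
\bar\kappa=\min\Big\{\kappa\sqrt{\log(3m|F|d)},\ \sqrt{\log(3mc)}\Big\}.
$$

**Theorem 3.** *For every factor graph and loss, and suitable $J$ and $\lambda_j$, the output $\widehat{\mathbf w}\in W$ satisfies*
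$$
\mathbb E\big[R_\rho(\widehat{\mathbf w})\big]-\min_{\mathbf w\in W}R_\rho(\mathbf w)\ \lesssim\ \min\Big\{A\sqrt{\frac{\bar\kappa}{m}}\,\log m,\ \Big(\frac{A^2}{m}\Big)^{1/3}\Big\}.
$$
*The same bound therefore holds for its excess error.*

This matches Theorem 2 up to logarithms of $m$, and Theorem 1 up to logarithms and the factor $\kappa^\epsilon$. It also explains the two upper limits on $\kappa$ in Theorem 1: beyond them, the rate stops growing.

### 5.2 An improper algorithm

The second algorithm learns to attach a menu of $m$ candidate outputs to each input. It then learns a linear rule for choosing from the menu.

**Theorem 4.** *For every factor graph and loss, there is an algorithm returning a randomized predictor whose excess error is $\lesssim A(\log m)^{3/2}/\sqrt m$.*

The two-stage design follows Brukhim et al. (2022) and Cohen et al. (2025), who treat the zero-one loss. The latter also build their menus by multiplicative weights. For a structured loss, a short menu may almost never contain the true output, even when the margin loss is small. We require only that it contain an output with nearly as high a score.

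## 6 Conclusion

We determined the polynomial dependence on the factor graph that is needed to compete with the truncated margin loss. Known margin bounds charge $\kappa$, the best proper algorithm pays $\sqrt\kappa$, and an improper algorithm pays only logarithms of $m$. It remains open whether the factor $\kappa^\epsilon$ in Theorem 1 and the logarithmic gaps can be removed, and what the optimal rates are for the multiplicative margin.

## A Proofs

By rescaling, we assume throughout that $\Lambda=\rho=1$, so that $r=B$. Sections A.1–A.4 prove the lower bounds, and Sections A.5–A.8 the upper bounds.

### A.1 A testing lemma

Call $\Gamma_{\mathbf w}(z)=1-\mathsf L(\mathsf h_{\mathbf w}(x),y)$ the *gain* of $\mathbf w$ on $z$. Given examples $z_{i,b}$ indexed by $i$ in a finite set $I$ and $b\in\{\pm1\}$, and a number $a$, let
$$
o_i(\mathbf w)=\big(\Gamma_{\mathbf w}(z_{i,+})+\Gamma_{\mathbf w}(z_{i,-})-a\big)_+.
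$$

**Lemma 5.** *Let $a,\nu\in(0,1]$ and $\eta\ge0$. Suppose there are distributions $\mathcal A,\mathcal C$ over examples, and comparators $\mathbf w_\sigma\in W$ for $\sigma\in\{\pm1\}^I$, such that:*

1. *$\mathbb E_{\mathcal A}[g_{\mathbf w_\sigma}]=0$, $\ \mathbb E_{\mathcal C}[g_{\mathbf w_\sigma}]\le1-\nu+\eta$, and $g_{\mathbf w_\sigma}(z_{i,\sigma_i})\le1-a+\eta$ for all $i$.*
2. *Every $\mathbf w\in\mathbb R^N$ satisfies either $\mathbb E_{\mathcal A}[\Gamma_{\mathbf w}]\le\frac12$ or $\mathbb E_{\mathcal C}[\Gamma_{\mathbf w}]\le\nu\big(1-\frac1{|I|}\sum_io_i(\mathbf w)\big)$.*

*Then every proper algorithm has excess error at least $\frac a{128}\min\{\nu,\sqrt{\nu|I|/m}\}-\eta$.*

*Proof.* Let $\xi=\frac12\min\{1,\sqrt{|I|/(\nu m)}\}$, and define $\mathcal D_\sigma$ as follows.

- With probability $\nu/8$, return $z_{i,b}$, where $i$ is uniform and $b=\sigma_i$ with probability $(1+\xi)/2$.
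- With probability $1/8$, draw from $\mathcal C$.
- With the remaining probability $p_0\ge3/4$, draw from $\mathcal A$.

By the first assumption and $g\le1$,
$$
1-R_\rho(\mathbf w_\sigma)\ge p_0+\frac\nu8+\frac\nu8\cdot\frac{a(1+\xi)}2-\eta.
$$

Given $\mathbf w$, let $\widehat\sigma_i$ be a sign $b$ maximizing $\Gamma_{\mathbf w}(z_{i,b})$. The expected gain on the pair $z_{i,\pm}$ is at most the sum of the two gains times $(1+\xi)/2$. If $\widehat\sigma_i\ne\sigma_i$, it is at most half that sum. It is therefore at most
$$
\frac{a(1+\xi)}2-\frac{a\xi}2\,1_{\widehat\sigma_i\ne\sigma_i}+o_i(\mathbf w).
$$
Under the second alternative of assumption 2, the terms $o_i$ cancel against the gain lost on $\mathcal C$, which gives
$$
R(\mathsf h_{\mathbf w})-R_\rho(\mathbf w_\sigma)\ge\frac{\nu a\xi}{16}\cdot\frac1{|I|}\sum_i1_{\widehat\sigma_i\ne\sigma_i}-\eta.\tag{2}
$$
Under the first alternative, $R(\mathsf h_{\mathbf w})\ge3/8$ while $R_\rho(\mathbf w_\sigma)\le1/4$, so (2) holds again.

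We conclude by Assouad's argument. If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$
\mathrm{KL}(\mathcal D_\sigma^m\,\|\,\mathcal D_{\sigma'}^m)\le\frac{m\nu}{8|I|}\,\xi\log\frac{1+\xi}{1-\xi}\le\frac{3m\nu\xi^2}{8|I|}\le\frac12.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\sigma$, any algorithm thus has $\Pr[\widehat\sigma_i\ne\sigma_i]\ge1/4$ for each $i$. Averaging (2) proves the lemma. ∎

### A.2 Conventions shared by the two constructions

The alphabet is $\Delta=\{0,\star\}\cup\{\pm1\}^2$, and $\top,\bot$ denote two distinct pairs. We define $\Psi$ by specifying each score as a linear form in $\mathbf w$. Distinct examples have distinct inputs. One distinguished form, $w_0$, equals $1$ at every comparator.

**Anchors.** The distribution $\mathcal A$ is uniform on two examples, with labels $\top^l$ and $\bot^l$. The score of a string is $w_0$ times the fraction of positions where it agrees with the label. If $w_0=1$, the margin loss is zero. If $w_0<0$, both gains are zero. If $w_0=0$, the two predictions coincide, so the average gain is at most $1/2$. It therefore suffices to consider $w_0>0$ below.

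**Other examples.** Every other label has $\top$ at some *scored* positions and $\star$ elsewhere. The fraction of scored positions is the *stake* of the example.

We specify scores only for strings without $\star$. Any other string receives the score of the string obtained by replacing each $\star$ with $0$, minus $\eta w_0/l$ per $\star$. Here $\eta\in(0,\frac12]$ is at most half the main term in Lemma 5. This rule acts position by position, so it preserves the factor graph. When $w_0>0$, no prediction contains $\star$, so only scored positions contribute to the gain.

Let $\bar y$ be the label with its stars replaced by $0$. A comparator *secures* the example if every string without $\star$ that is wrong at $k$ scored positions scores at least $k/l$ below $\bar y$, for all $k\ge0$. In that case, its margin loss is at most $1-\text{stake}+\eta$.

**Queries and commitments.** Each construction uses a code $\mathsf{enc}\colon\{\pm1\}^K\to\{\pm1\}^n$ and $G$ groups, with $I=[G]\times[K]$. The comparator $\mathbf w_\sigma$ stores $\mathsf{enc}(\sigma_k)$ in group $k$. There are *queries* $z_{k,i,b}$ of stake $a$, and *commitments* $z'_{k,j,b}$ of stake $2\nu$ for $j\in[n]$. The distribution $\mathcal C$ is uniform over the commitments.

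The assumptions of Lemma 5 follow from two properties.

- **(C1)** For all $k,i,j$, the comparator $\mathbf w_\sigma$ secures $z_{k,i,\sigma_{k,i}}$ and one of $z'_{k,j,\pm}$.
- **(C2)** If $w_0>0$, at most one of $z'_{k,j,\pm}$ has nonzero gain. Moreover, $o_{k,i}(\mathbf w)\le\zeta_k$, where $\zeta_k$ is the fraction of indices $j$ for which both gains are zero.

**Norm-2 parametrization.** For $p=2$, let $G=\lfloor B^2/16\rfloor$ and write
$$
\mathbf w=\Big(\frac{w_0}{\sqrt2},\frac{u^1}{\sqrt{2Gn}},\ldots,\frac{u^G}{\sqrt{2Gn}}\Big),\qquad u^k\in\mathbb R^n.
$$
The comparator with $w_0=1$ and $u^k=\mathsf{enc}(\sigma_k)$ has norm $1$. Every score will have the form
$$
\alpha_0w_0+\alpha\cdot u^k,\qquad|\alpha_0|\le2,\quad\|\alpha\|_2\le2/\sqrt n.\tag{3}
$$
The corresponding feature vector has squared norm $2\alpha_0^2+2Gn\|\alpha\|_2^2\le8+8G\le B^2$, as required.

### A.3 Proof of Theorem 1

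**The code.** Let $t=\lceil5/\epsilon\rceil$, and let $Q$ be the largest power of two with $5Q^{1+t/2}\le\kappa$. Choose $\kappa_0$ so that $Q\ge4$. Set $n=Q^t$ and $q=Q-1$. Since $l\ge\kappa^2$, we have $l\ge2n$ and $l\ge q\sqrt n$.

Take $H\subset\mathbb F_Q$ of size $\lfloor(Q-2)/t\rfloor+1\ge Q/(2t)$, and index the message by $H^t$. Thus $K\ge n/(2t)^t$. Write a message as a function $H^t\to\{0,1\}$, with $0$ standing for the sign $+1$. Interpolate it by a polynomial $P$ over $\mathbb F_Q$ of degree less than $|H|$ in each variable. The total degree of $P$ is at most $Q-2$.

Fix an $\mathbb F_2$-linear map $\chi\colon\mathbb F_Q\to\mathbb F_2$ with $\chi(1)=1$. The codeword is $\big((-1)^{\chi(P(j))}\big)_{j\in\mathbb F_Q^t}$.

A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. Hence, on every line through a message position $i$, the product of the codeword over the other $q$ points equals the $i$th message sign. These $(n-1)/q$ punctured lines are disjoint.

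In what follows, we describe scores multiplied by $l$, and write $u=u^k$.

**Commitments.** The example $z'_{k,j,b}$ has $\lfloor l/(q\sqrt n)\rfloor$ scored positions, so $\nu\ge1/(4q\sqrt n)$. Each scored position holding $\top$ contributes
$$
2q\Big(bu_j-\big(1-\tfrac1{2q}\big)w_0\Big)
$$
to the score, and nothing else contributes. A comparator with $u_j=b$ makes this term equal to $1$, and so secures the example. For any $\mathbf w$ with $w_0>0$, nonzero gain requires $bu_j\ge(1-\frac1{2q})w_0$. This holds for at most one sign $b$.

**Queries.** For the example $z_{k,i,b}$, allocate $\beta=\lfloor l/(2n)\rfloor$ blocks to each punctured line $(j_1,\ldots,j_q)$ through $i$. The blocks are disjoint intervals of $q+1$ positions, and use at most $2\beta n\le l$ positions in total. Only the last position of each block is scored, so
$$
a=\frac{\beta(n-1)}{ql}\ge\frac1{8q}.
$$

A block is *idle* if it is labeled $0^q\top$. It is *active* if it is labeled
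$$
(s_1,\pi_1)\cdots(s_q,\pi_q)\,\bot,\qquad\text{where }\pi_e=s_1\cdots s_e\text{ for all }e\text{, and }\pi_q=-b.
$$
Being idle or active is a conjunction of $q$ constraints on adjacent positions, with the condition $\pi_1=s_1$ included in the first. Each violated constraint contributes $-2w_0$ to the score. Each position $e\le q$ holding a pair $(s_e,\pi_e)$ contributes the unary term
$$
s_eu_{j_e}-\big(1-\tfrac1q\big)w_0.
$$
There are no other terms. In particular, the blocks are maximized independently.

**Verification of (C1).** Consider $\mathbf w_\sigma$ with $\sigma_{k,i}=b$. Each unary term equals $1/q$ if $s_e=u_{j_e}$, and $1/q-2$ otherwise. A block that violates a constraint thus scores at most $1-2=-1$. An active block has $\prod_es_e=-b\ne\prod_eu_{j_e}$, so it contains a mismatch and also scores at most $-1$. An idle block scores $0$. Since only a non-idle block can be wrong at its scored position, the query is secured.

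**Verification of (C2).** Call a line *good* if $|u_j|\ge(1-\frac1{2q})w_0$ at all its $q$ points. By disjointness, at most $\zeta_kn$ lines are not good.

For a good line, let $s_e=\operatorname{sign}(u_{j_e})$ and $b=-\prod_es_e$. In the query with this sign $b$, the active labeling given by $s$ maximizes every unary term, violates no constraint, and has positive score. Every maximizer on the block therefore violates no constraint and is not idle. It is thus active and ends in $\bot$.

Consequently, each block of a good line is correct in at most one of the two queries. This gives $o_{k,i}\le\beta\zeta_kn/l\le\zeta_k$.

**Norms.** We now divide the scores by $l$. For a commitment, $\|\alpha\|_2\le2/\sqrt n$ and $|\alpha_0|\le2/\sqrt n+\eta\le2$. For a query, $\|\alpha\|_\infty\le\beta/l\le1/(2n)$ and $|\alpha_0|\le3\beta n/l+\eta\le2$. For an anchor, $\alpha=0$ and $|\alpha_0|\le1$. Thus (3) holds.

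Each factor of the chain absorbs at most two unary terms and one constraint. A unary term has $|\alpha_0|\le3q/l$ and $\|\alpha\|_2\le2q/l$. Each factor's feature vector therefore has norm at most $17q\sqrt{Gn}/l$. Since $17q\sqrt{Gn}\le5Bq\sqrt n\le\kappa B$, the value $r_F=\kappa B/|F|$ is a valid bound.

**Conclusion.** We have $|I|=GK\gtrsim_\epsilon B^2n$, so Lemma 5 gives excess error
$$
\gtrsim_\epsilon\ q^{-2}\min\big\{n^{-1/2},\ Bn^{1/4}/\sqrt m\big\}.
$$
The second term is the smaller one, because $\sqrt n\le\kappa\le(m/B^2)^{1/3}$. By the maximality of $Q$, we have $q\sqrt n\gtrsim_\epsilon\kappa$. The excess error is therefore $\gtrsim_\epsilon q^{-5/2}B\sqrt{\kappa/m}$. Finally, $q\le\kappa^{2/t}$ gives $q^{5/2}\le\kappa^\epsilon$. ∎

### A.4 Proof of Theorem 2

For $p=2$, take $G$ as in Section A.2. For $p=1$, take $G=G_1G_2$, where $G_1$ is the largest power of two not exceeding $B^2/16$, and $G_2=\lfloor\log N/\log(4m)\rfloor$. In both cases, $A'^2\lesssim G\le A^2$.

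Let $n$ be the largest power of two not exceeding $\min\{l/2,(m/G)^{2/3}\}$. Then $n\ge64$ and $l\ge16\sqrt n$.

**The code.** By Hoeffding's inequality and greedy selection, there is a code with $K=n/8$ whose distinct codewords have inner product at most $n/2$. For $s\in\{\pm1\}^n$, let $D_i(s)$ be the $i$th message sign of a fixed nearest codeword. If $D_i(s)\ne\sigma_{k,i}$, then $s$ differs from $\mathsf{enc}(\sigma_k)$ in at least $n/8$ places. In that case, $s\cdot\mathsf{enc}(\sigma_k)\le3n/4$.

Each group has two vectors $u^k,v^k$ of $n$ linear forms in $\mathbf w$. Both equal $\mathsf{enc}(\sigma_k)$ at the comparator. They are specified at the end of the proof.

**Examples from sets of forms.** Let $l_0\le l/16$, and let $\Phi$ be a nonempty set of at most $2^n+1$ linear forms. Define an example with label $\top^{l_0}\star^{l-l_0}$ by the following scores.

- The string $\top^{l_0}0^{l-l_0}$ scores $0$.
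- The strings beginning with $\bot^{l_0}$ receive the forms in $\Phi$, with each form used at least once.
- Every other string scores $-w_0$.

A comparator secures this example if all forms in $\Phi$ are at most $-l_0/l$. For $w_0>0$, the gain is zero if some form in $\Phi$ is positive.

The query $z_{k,i,b}$ has $l_0=\lfloor l/16\rfloor$ and the forms
$$
\tfrac1n\,s\cdot u^k-\tfrac{13}{16}w_0\qquad\text{for all }s\text{ with }D_i(s)\ne b.
$$
The commitment $z'_{k,j,b}$ has $l_0=\lfloor l/(16\sqrt n)\rfloor$ and the forms
$$
\tfrac1{\sqrt n}\big(\tfrac{15}{16}w_0-bv_j^k\big)\qquad\text{and}\qquad\tfrac1{\sqrt n}\big(\tfrac1n\,s\cdot(v^k-u^k)-\tfrac1{16}w_0\big)\quad\text{for all }s\in\{\pm1\}^n.
$$
Thus $1/32\le a\le1/16$ and $\nu\ge1/(64\sqrt n)$.

**Verification.** At $\mathbf w_\sigma$, the forms of the query with $b=\sigma_{k,i}$ are at most $-1/16$. The forms of the commitment with $b=v_j^k$ all equal $-1/(16\sqrt n)$. This proves (C1).

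For (C2), scale $\mathbf w$ so that $w_0=1$. Nonzero gain on $z'_{k,j,b}$ requires both $bv_j^k\ge15/16$ and $\|v^k-u^k\|_1\le n/16$. The first condition holds for at most one $b$.

If $\zeta_k>1/16$, then $o_{k,i}\le a\le\zeta_k$. Otherwise, the vector $s=\operatorname{sign}(v^k)$ satisfies
$$
\tfrac1n\,s\cdot u^k\ge\big(\tfrac{15}{16}\big)^2-\tfrac1{16}>\tfrac{13}{16}.
$$
The query with $b=-D_i(s)$ then has zero gain, so $o_{k,i}=0$. This proves (C2).

Lemma 5 now gives excess error $\gtrsim\min\{n^{-1/2},n^{1/4}\sqrt{G/m}\}=n^{1/4}\sqrt{G/m}$. By the choice of $n$ and $G$, this is the claimed bound. It remains to define $u^k$ and $v^k$ with the required norms.

**Norms for $p=2$.** Use the parametrization of Section A.2 with $v^k=u^k$. All scores satisfy (3).

**Norms for $p=1$.** First consider $G_1$ groups, and regard $u$ and $v$ as $G_1\times n$ arrays. Let $\mathcal T$ consist of the $4G_1n\le4m$ points
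$$
(u,v)=\pm2n\sqrt{G_1}\,(h\otimes e_j,\,0)\qquad\text{and}\qquad(u,v)=\pm2\sqrt{G_1n}\,(0,\,h').
$$
Here $j\in[n]$, while $h$ and $h'$ range over the columns of Hadamard matrices of orders $G_1$ and $G_1n$.

When a sign vector is expanded in the columns of a Hadamard matrix, the squared coefficients sum to $1$. By the Cauchy–Schwarz inequality, a sign array $X$ therefore has coefficients of total absolute value at most $n\sqrt{G_1}$ in the basis $h\otimes e_j$, and at most $\sqrt{G_1n}$ in the basis $h'$. Since $\mathcal T$ is symmetric, $(X,X)\in\operatorname{conv}\mathcal T$.

At each point of $\mathcal T$, one of $u,v$ vanishes. Moreover, both $|s\cdot u^k|/n$ and $|v_j^k|/\sqrt n$ are at most $2\sqrt{G_1}$ there.

Now index the coordinates of $\mathbf w$ by the tuples $\tau\in\mathcal T^{G_2}$. There are at most $N$ tuples, and we repeat some of them to obtain exactly $N$ coordinates. Define the forms for all $G_1G_2$ groups by
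$$
(w_0,u,v)=\sum_\tau\mathbf w_\tau\,(1,\tau).
$$
Each comparator is a product of $G_2$ distributions on $\mathcal T$, and so lies in the simplex. Every coefficient of every score has absolute value at most $2+2\sqrt{G_1}\le B$. ∎

### A.5 Online learning and covers

We use the following standard regret bound. For every horizon $T$ and bound $b$, there is a deterministic algorithm $\mathsf{OL}_T$ that chooses $\mathbf u_t\in W$ from $\psi_1,\ldots,\psi_{t-1}$ and guarantees
$$
\sum_{t=1}^T\psi_t\cdot(\mathbf u_t-\mathbf w)\le\frac AB\,b\sqrt T\qquad\text{for all }\mathbf w\in W,\tag{4}
$$
whenever all $\psi_t$ have dual norm at most $b$. For $p=2$, this is projected gradient descent started at zero (Zinkevich, 2003). For $p=1$, it is exponential weights over the vertices of $W$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The next lemma is the covering argument of Zhang (2002).

**Lemma 6.** *Let $\delta>0$, and consider $k$ vectors of dual norm at most $b$. There is a set $U\subset W$ with*
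$$
\log|U|\le\Big(\frac{Ab}{B\delta}\Big)^2\log(3k)
$$
*such that each $\mathbf w\in W$ has some $\mathbf u\in U$ with $|\psi\cdot(\mathbf u-\mathbf w)|\le\delta$ for all $k$ vectors $\psi$.*

*Proof.* Run $\mathsf{OL}_T$ with $T=\lfloor(Ab/(B\delta))^2\rfloor+1$. While the current iterate fails the requirement, feed it a signed vector $\psi_t$ from the collection with $\psi_t\cdot(\mathbf u_t-\mathbf w)>\delta$. By (4), this cannot happen $T$ times. At most $(2k+1)^{T-1}$ iterates are reachable in fewer than $T$ steps. ∎

We have $|g_{\mathbf w}(z)-g_{\mathbf u}(z)|\le2\max_y|(\mathbf w-\mathbf u)\cdot\Psi(x,y)|$. Apply Lemma 6 either to the $mc$ feature vectors of a sample at scale $\delta/2$, or to its at most $m|F|d$ factor features at scale $\delta/(2|F|)$. It follows that, on every sample of size $m$, the family $\{g_{\mathbf w}:\mathbf w\in W\}$ has a sup-norm $\delta$-cover of log-cardinality at most
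$$
4A^2\bar\kappa^2/\delta^2.\tag{5}
$$

### A.6 An offset inequality

The geometric mean in Theorem 3 comes from the next lemma. Its symmetrization step is in the style of Liang et al. (2015).

**Lemma 7.** *Let $\mathcal G$ be a family of at most $e^T$ functions with values in $[-1,1]$, where $T\ge1$. Suppose that, on every sample of size $m$ and for every $\delta>0$, it has a sup-norm $\delta$-cover of log-cardinality at most $E^2/\delta^2$. Then, for $\lambda\in(0,1]$,*
$$
\mathbb E\max_{f\in\mathcal G}\Big(\mathbb E_{\mathcal D}[f]-\mathbb E_S[f]-\lambda\,\mathbb E_S|f|\Big)\lesssim\frac{\min\{T,\,E\sqrt T\}}{\lambda m}.
$$

*Proof.* With $\phi=f+\frac\lambda2|f|$, the expression being maximized equals
$$
(\mathbb E_{\mathcal D}-\mathbb E_S)\phi-\tfrac\lambda2(\mathbb E_{\mathcal D}+\mathbb E_S)|f|.
$$
Introduce a ghost sample and independent uniform signs $\varepsilon_i$. Since $|\phi|\le\frac32|f|$, the left-hand side of the lemma is at most
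$$
\frac2m\,\mathbb E\max_{u\in U}\sum_{i=1}^m\big(\varepsilon_iu_i-\tfrac\lambda3|u_i|\big),
$$
where $U\subset[-\frac32,\frac32]^m$ is the set of restrictions of the functions $\phi$ to $S$. This set has $\delta$-covers of log-cardinality at most $E_1^2/\delta^2$, with $E_1=2E$.

For any finite $U'\subset[-b,b]^m$ and any $\lambda'>0$,
$$
\mathbb E\max_{u\in U'}\sum_i\big(\varepsilon_iu_i-\lambda'|u_i|\big)\le\frac{b\log|U'|}{2\lambda'}.\tag{6}
$$
Indeed, for $\theta=2\lambda'/b$ we have $\mathbb E\,e^{\theta(\varepsilon_iu_i-\lambda'|u_i|)}\le e^{\theta^2u_i^2/2-\theta\lambda'|u_i|}\le1$, and (6) follows by Jensen's inequality. Taking $U'=U$ proves the bound with $T$.

For the other bound, let $\delta_k=2^kE_1/\sqrt T$, and let $k^*$ be the first $k\ge0$ with $\delta_k\ge1$. Set $u^{(-1)}=u$ and $u^{(k^*)}=0$. For $0\le k<k^*$, obtain $u^{(k)}$ by replacing $u$ with its representative in a $\delta_k$-cover, and then moving each coordinate toward zero by $\delta_k$, stopping at zero.

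For every $0\le k\le k^*$, the coordinate $u_i^{(k)}$ lies between $0$ and $u_i$, within $2\delta_k$ of $u_i$. The increment $u^{(k-1)}-u^{(k)}$ is therefore bounded in coordinate $i$ by $\min(|u_i|,2\delta_k)$. As $u$ varies, it takes at most $\exp(8E_1^2/\delta_k^2)$ values. For $k=0$, this count follows from $T=E_1^2/\delta_0^2$.

The increments sum to $u$. Apply (6) to the $k$th increment with $\lambda'=\lambda2^{-k/2}/12$. These penalties sum to at most $\lambda/3$, and the $k$th increment contributes at most $96\cdot2^{-k/2}E_1\sqrt T/\lambda$. Summing over $k$ completes the proof. ∎

### A.7 Proof of Theorem 3

Fix a choice of subgradients of $\ell$, each of dual norm at most $2B$. For $T=4^j$ and $b\in\{0,1\}^T$, run $\mathsf{OL}_T$ with $\psi_t=b_t\nabla\ell_{\mathbf u_t}(z_t)$. The set $V_j$ consists of the resulting averages $\frac1T\sum_t\mathbf u_t$. Enumerating the runs of a learner in this way is a standard device; see Hopkins et al. (2022).

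**Approximation.** Let $\mathbf w^*$ minimize $R_\rho$ over $W$. Consider the run in which $b_t=1$ exactly when $\ell_{\mathbf u_t}(z_t)>\ell_{\mathbf w^*}(z_t)$, and call its average $\mathbf v_j^*$. By convexity and (4),
$$
\sum_{t=1}^T\big(\ell_{\mathbf u_t}(z_t)-\ell_{\mathbf w^*}(z_t)\big)_+\le2A\sqrt T.
$$
In this run, $\mathbf u_t$ is independent of $z_t$. The map $\mathbf u\mapsto(\ell_{\mathbf u}-\ell_{\mathbf w^*})_+$ is convex and dominates $(g_{\mathbf u}-g_{\mathbf w^*})_+$. Hence
$$
\mathbb E\,\mathbb E_{\mathcal D}\big(g_{\mathbf v_j^*}-g_{\mathbf w^*}\big)_+\le2A2^{-j}.
$$
Since $\mathbf w^*$ is optimal and $\mathbf v_j^*\in W$, the mean of the negative part is no larger than that of the positive part. Therefore
$$
\mathbb E\,\mathbb E_{\mathcal D}\big|g_{\mathbf v_j^*}-g_{\mathbf w^*}\big|\le4A2^{-j},\qquad\mathbb E\,\mathbb E_{\mathcal D}\big|g_{\mathbf v_j^*}-g_{\mathbf v_{j-1}^*}\big|\le12A2^{-j}.
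$$
The last inequality also holds for $j=0$, because $A\ge1$. The expected optimal value of (1) is thus at most
$$
R_\rho(\mathbf w^*)+2A2^{-J}+12A\sum_j\lambda_j2^{-j}.
$$

**Estimation.** Condition on the first half of the sample. The differences $g_{\mathbf v_j}-g_{\mathbf v_{j-1}}$, for $\mathbf v_j\in V_j$ and $\mathbf v_{j-1}\in V_{j-1}$, satisfy the assumptions of Lemma 7 with $T=4^j$ and, by (5), $E=6A\bar\kappa$. These differences telescope to $g_{\mathbf v_J}$. Summing Lemma 7 over $j$ bounds $R_\rho(\widehat{\mathbf w})$ in terms of the optimal value of (1), and yields
$$
\mathbb E[R_\rho(\widehat{\mathbf w})]-R_\rho(\mathbf w^*)\lesssim A2^{-J}+\sum_{j=0}^J\Big(\lambda_jA2^{-j}+\frac{\min\{4^j,\,2^jA\bar\kappa\}}{\lambda_jm}\Big).
$$

**Choice of parameters.** For a target $\gamma\in[A/\sqrt m,1]$, let $J$ be the largest integer with $2^J\le A/\gamma$. Then $J\ge0$ and $4^J\le m$, so the first half of the sample suffices.

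- Take $\gamma=(A^2/m)^{1/3}$ and $\lambda_j=2^{3(j-J)/2}$. The $j$th summand is at most $2^{(j-J)/2}(A2^{-J}+4^J/m)$, so the total is $\lesssim\gamma$.
- Take $\gamma=A\sqrt{\bar\kappa/m}$ and $\lambda_j=2^{j-J}$. We may assume $\gamma\le1$, since otherwise the claimed bound is trivial. Each summand is at most $A2^{-J}+2^JA\bar\kappa/m\lesssim\gamma$, so the total is $\lesssim\gamma\log m$.

The better of these two choices proves the theorem. ∎

### A.8 Proof of Theorem 4

A *menu* is a tuple $\mu\in\mathcal Y^m$. Its *shortfall* for a vector $\mathbf u$ on $(x,y)$ is
$$
e(\mathbf u;x,\mu,y)=\mathbf u\cdot\Psi(x,y)-\max_{y'\in\mu}\mathbf u\cdot\Psi(x,y').
$$
The next lemma is the stable lottery argument of Cheng et al. (2019).

**Lemma 8.** *For every $x$ and every finitely supported distribution $\pi$ over vectors, there is a distribution over menus such that, for every $y$,*
$$
\Pr_{\mu,\ \mathbf u\sim\pi}\big[e(\mathbf u;x,\mu,y)>0\big]\le\frac1{m+1}.
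$$

*Proof.* By the minimax theorem, it suffices to respond to a given distribution over $y$. Draw the $m$ menu entries independently from that distribution. For each $\mathbf u$, exchangeability shows that $y$ is the strict maximizer among the $m+1$ draws with probability at most $1/(m+1)$. ∎

**Learning the menus.** We use experts that guess when to update, as in Ben-David et al. (2009). An expert consists of a horizon $T\in[m]$ and a set of at most $T$ pairs $(t,i)\in[m]^2$ with distinct times $t$. It runs $\mathsf{OL}_T$ with bound $2B$. At the end of round $t$, it feeds in $\Psi(x_t,\mu_{t,i})-\Psi(x_t,y_t)$ if $(t,i)$ belongs to its set, and otherwise does nothing.

The initial weights form a probability distribution, obtained by choosing $T$ uniformly and then the set uniformly. An expert with horizon $T$ has initial weight at least $m^{-1}(m^2+1)^{-T}\ge(2m)^{-3T}$.

For each round $t=1,\ldots,m$, proceed as follows.

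1. Let $\pi_t$ be the distribution of the experts' current vectors under their normalized weights.
2. Draw $\mu_t$ from the distribution that Lemma 8 provides for $(\pi_t,x_t)$.
3. Double the weight of every expert whose vector has positive shortfall on $(x_t,\mu_t,y_t)$.

The final total weight $Z\ge1$ satisfies $\mathbb E[Z]\le(1+\frac1{m+1})^m<3$. An expert with horizon $T$ is doubled at most $\log_2Z+3T\log_2(2m)$ times.

Let $e_t=e(\mathbf w^*;x_t,\mu_t,y_t)$. Fix $\delta\in(0,1]$, and set $T=\lfloor4A^2/\delta^2\rfloor+1\le5A^2/\delta^2$. We claim that
$$
\#\{t:e_t>\delta\}\le\log_2Z+4T\log_2(2m).\tag{7}
$$
This is trivial if $T>m$. Otherwise, select an expert with horizon $T$ along the realized sequence, as follows. In a round with $e_t>\delta$, either its current vector $\mathbf u$ has positive shortfall and its weight is doubled, or some menu entry $\mu_{t,i}$ scores at least as high as $y_t$ under $\mathbf u$. In the latter case, include $(t,i)$ in its set. The resulting update $\psi$ satisfies $\psi\cdot(\mathbf u-\mathbf w^*)>\delta$. By (4), there are fewer than $T$ such updates. Adding the number of doublings proves (7).

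The count in (7) is also at most $m$. Integrating over $\delta\in(0,1]$ gives
$$
\mathbb E\sum_{t=1}^m\min\big(1,(e_t)_+\big)\lesssim A\sqrt{m\log m}.
$$
Choose $t$ uniformly at random, and generate all future menus from Lemma 8 with the fixed distribution $\pi_t$. Since $(x_t,y_t)$ is independent of $\pi_t$, a fresh example and its menu satisfy
$$
\mathbb E\min\big(1,e(\mathbf w^*;x,\mu,y)_+\big)\lesssim A\sqrt{\log m/m}.\tag{8}
$$

**Choosing from the menu.** Define
$$
f_{\mathbf w}(x,\mu,y)=\max_{y'\in\mu}\big[\mathsf L(y',y)+\mathbf w\cdot\Psi(x,y')\big]-\max_{y'\in\mu}\mathbf w\cdot\Psi(x,y').
$$
This function takes values in $[0,1]$, and is at least the loss of any highest-scoring menu entry. Moreover, $f_{\mathbf w}\le\ell_{\mathbf w}+e$, where $e$ is the shortfall for $\mathbf w$. Hence
$$
f_{\mathbf w}\le g_{\mathbf w}+\min(1,e_+).\tag{9}
$$

Attach independent menus to the second half of the sample, and let $\widehat{\mathbf w}\in W$ minimize the empirical mean of $f_{\mathbf w}$. The final predictor draws a menu and returns its highest-scoring entry under $\widehat{\mathbf w}$.

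On this sample, the functions $f_{\mathbf w}$ involve only $m^2$ feature vectors. By Lemma 6, they have $\delta$-covers of log-cardinality at most $4A^2\log(3m^2)/\delta^2$. Conditionally on the first stage, Dudley's entropy bound shows that the expected uniform deviation between their empirical and true means is
$$
\lesssim\frac1{\sqrt m}+\int_{1/\sqrt m}^1\frac{A\sqrt{\log m}}{\delta\sqrt m}\,d\delta\ \lesssim\ \frac{A(\log m)^{3/2}}{\sqrt m}.
$$
The expected error of the predictor therefore exceeds $\mathbb E[f_{\mathbf w^*}]$ by at most a constant multiple of this quantity. Combining this with (8) and (9) proves the theorem. ∎
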